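\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\UU}{\mathbb U}
\newcommand{\YY}{\mathbb Y}
\newcommand{\HH}{\mathbb H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

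\begin{document}

\title{Equilibrium reinsurance under the Cram\'er--Lundberg model with random coefficients: existence for atomless portfolios and a counterexample for a single treaty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies competitive (Radner) equilibria of an incomplete continuous-time market in which finitely many insurers exchange proportional reinsurance, policy by policy. The only source of randomness is a marked Poisson process. Claims are bounded, and all coefficients may depend on the claim history. Each insurer has either a monotone mean--variance criterion or a concave, possibly state-dependent, expected utility. Under a growth condition and a non-satiation condition, we prove that an exact equilibrium exists in the filtration of the claims whenever no single policy has a positive claim rate. No Markov structure or genericity is needed. No smallness condition is needed either, provided one participant has a strictly increasing utility. The condition on the policies is sharp. If one policy has a positive claim rate, as with a single quota-share treaty, we construct six insurers with state-dependent utilities for whom there is no equilibrium, even when extraneous randomness is added to the filtration.
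\end{abstract}

\section{Introduction}

The monotone mean--variance (MMV) criterion was introduced by Maccheroni et al.~\cite{MMRT}. Its dynamic theory now covers semimartingale markets (\v Cern\'y~\cite{Ce}), general independent returns (\v Cern\'y, Ruf and Schweizer~\cite{CRS}) and cone constraints with random coefficients (Hu, Shi and Xu~\cite{HSX}). Shi and Xu~\cite{SX} solve the MMV investment-reinsurance problem of a Cram\'er--Lundberg insurer when the market coefficients may react to past claims. Their analysis relies on two features of insurance: claims have one sign, and retention levels are nonnegative.

In these works prices are inputs. The price of reinsurance, however, results from trade among insurers, and it should change as claims move capital from one of them to another. This is a natural source of claim-dependent random coefficients, and it raises a prior question: is there a premium process at which the insurers' optimal retentions add up to the risk to be carried? Borch~\cite{Bo} and, in continuous time, Aase~\cite{Aa} study reinsurance equilibria through Pareto optimal risk sharing and a representative insurer. Proportional reinsurance does not span the size of a claim, so this route is closed in the market considered here. Leader--follower models such as that of Hu and Kong~\cite{HK} address a different question, since there a reinsurer sets the price.

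We therefore face the existence problem for a Radner equilibrium~\cite{Ra} in a continuous-time incomplete market, a problem stressed by Anderson and Raimondo~\cite{AR}. For finitely many agents with unspanned endowments, the results known to us use special preferences. \v Zitkovi\'c~\cite{Zi}, Xing and \v Zitkovi\'c~\cite{XZ}, and Escauriaza, Schwarz and Xing~\cite{ESX} work with exponential utilities, for which demand does not depend on wealth. Constantinou, Czichowsky, Herdegen and Martins~\cite{CCHM} treat unconstrained quadratic and mean--variance agents, whose linear demands can be aggregated. Neither simplification is available for MMV insurers with constrained retentions, or for general utilities. The distribution of wealth becomes a state variable of a fully coupled forward--backward system.

We solve the existence problem for the pure reinsurance market, that is, without a Brownian stock market. Claims are bounded, and preferences satisfy a growth condition and a non-satiation condition (Assumptions~\ref{A1} and~\ref{A2}). Let $\mu$ be the distribution of the policy that is hit by a claim.
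\begin{itemize}
\item If $\mu$ is atomless, then every such economy has an equilibrium (Theorem~\ref{main}). This is the case of many small policies, each of which can be reinsured at its own rate. The result covers any number of MMV insurers with arbitrary risk aversions, trading with each other and with an outside reinsurer of the kind used in~\cite{SX}. It also covers closed markets of expected utility maximizers and, under an explicit inequality, closed markets of MMV insurers.
\item If $\mu$ has an atom, then some such economy, with state-dependent utilities, has no equilibrium, even in an enlarged filtration (Theorem~\ref{counter}). In this example contract payoffs are exogenous, and positions, premiums and marginal utilities are bounded a priori. The failure is thus not caused by a drop of rank as in Hart~\cite{Ha}, nor by an explosion.
\end{itemize}

Several ideas are borrowed. The iteration on sets of continuation values comes from Mertens and Parthasarathy~\cite{MP} and Duffie et al.~\cite{DGMM}; see He and Sun~\cite{HS} for the convexifying role of atomless transitions. In method, the closest work is that of Levy on continuous-time stochastic games with finitely many states. He obtains correlated Markov equilibria from a convexified differential inclusion~\cite{Le1}, and uses very irregular time dependence to rule out uncorrelated ones~\cite{Le2}. Our problem differs in that wealth is an unbounded forward variable, premiums have no given bound, and the claim size law may have atoms. The main new steps are a logarithmic estimate for cumulative premiums, which uses the two features of insurance mentioned above, a convex invariant set for marginal utilities, an induction that carries a fixed-point structure from one claim to the next, and the counterexample.

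Section~\ref{fm} describes the market. Section~\ref{heur} derives the equilibrium system informally. Section~\ref{sol} solves it and proves the existence theorem. Section~\ref{single} treats the single-treaty model, and Section~\ref{conc} concludes.

\section{Problem formulation}\label{fm}

For $x\in\R^d$ we write $|x|=\sum_i|x_i|$ and $\Sigma x=\sum_ix_i$. There are $n$ insurers, and $\Delta=\{q\in\R^n_+:\Sigma q=1\}$. All amounts are discounted.

\subsection{The reinsurance market}

Let $(\UU,\mu)$ and $(\YY,\nu)$ be standard Borel probability spaces of policies and severities. Let $\gamma$ be a Poisson random measure on $(0,T]\times\UU\times\YY$ with intensity $\lambda\dd t\,\mu(\mathrm du)\nu(\mathrm dy)$, where $\lambda,T\in(0,\infty)$. Denote by $\tilde\gamma$ its compensated version, by $N$ its counting process and by $\mathbb F$ its augmented natural filtration.

A history $h$ is a finite sequence of points $(t_j,u_j,y_j)$ with strictly increasing times. We write $k_h$ for its length, $t_h$ for its last time (with $t_\emptyset=0$), and $h\oplus(t,u,y)$ for $h$ with one point appended. Histories form a standard Borel space $\HH$. Let $H_t$ be the history observed up to time $t$. Borel functions of $(t,H_{t-})$ are predictable.

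The coefficients are two Borel functions
\[
g(t,h,u,y)\in[0,\bar g],\qquad a(t,h,u)\in\Delta,
\]
evaluated at $h=H_{t-}$, where $\bar g$ is a constant. A point $(t,u,y)$ of $\gamma$ is a claim of amount $g$ on policy $u$. Without reinsurance, insurer $i$ pays the share $a_i$ of it. A point with $g=0$ is a piece of public news. For example, $n$ independent Cram\'er--Lundberg books of small policies correspond to $\UU=\{1,\dots,n\}\times[0,1]$.

A \emph{premium} is a predictable field $p_t(u)\geq0$ with $\int_0^T\!\int p\dd\mu\dd t<\infty$ a.s. A \emph{strategy} is a bounded predictable field $q_t(u)\geq0$, the retention level on policy $u$. The gain of insurer $i$ from trading is
\begin{equation}\label{gain}
G^i_t(q)=\lambda\int_0^t\!\!\int_\UU(q-a_i)\,p\dd\mu\dd s-\int_{(0,t]\times\UU\times\YY}(q-a_i)\,g\dd\gamma .
\end{equation}
If $\UU$ is a single point, $g=y$, $a_i=1$ and $p=(1+\eta_r)\int y\,\nu(\mathrm dy)$, this is the treaty of~\cite{SX} with safety loading $\eta_r$. For any $\mu$, the jump of $G^i$ is $g$ times a factor chosen before the severity is known. So the market is incomplete whenever $\nu$ is not a point mass.

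\subsection{Preferences}

Let $I\subset\{1,\dots,n\}$, possibly empty, be the set of MMV insurers. Insurer $i\in I$ has risk aversion $\theta_i>0$. Her terminal surplus without trade is $e_i=e_i(H_T)$, where $e_i$ is Borel and $\sup_h|e_i(h)|/(1+k_h)<\infty$. Put
\[
U_i(h,x)=-\frac1{2\theta_i}\Big[\big(1-\theta_i(x+e_i(h))\big)^+\Big]^2 .
\]
She evaluates a gain $G$ by
\begin{equation}\label{MMV}
J_i(G)=\frac1{2\theta_i}+\sup_{x\in\R}\big\{\E U_i(H_T,x+G)-x\big\}.
\end{equation}
For $G\in L^2$ this is the usual MMV functional, namely the infimum of $\E[\Lambda(e_i+G)]+(\E\Lambda^2-1)/(2\theta_i)$ over probability densities $\Lambda\in L^2$; see~\cite{Ce} and \cite[(1.5)]{CRS}.

An insurer $i\notin I$ has a utility $U_i:\HH\times\R\to\R$, which incorporates her endowment and beliefs, and $J_i(G)=\E U_i(H_T,G)$. An expectation is $-\infty$ if the negative part is not integrable. We usually omit the argument $H_T$, and write $U_i'$ for the derivative in $x$.

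\begin{assumption}[Growth]\label{A1}
Each $U_i$ is Borel, and is concave, nondecreasing and continuously differentiable in $x$. There is $C>0$ such that, for all $i$, $h\in\HH$, $\xi\in\R$ and $x\in\R^n$,
\[
U_i(h,\xi)\geq-Ce^{C(k_h+|\xi|)},\qquad \sum_jU_j(h,x_j)\leq Ce^{C(k_h+|\Sigma x|)} .
\]
\end{assumption}

\begin{assumption}[Non-satiation]\label{A2}
One of the following holds.
\begin{enumerate}
\item[(a)] For every $h$, none of the functions $U_i(h,\cdot)$ is constant and at least one is strictly increasing.
\item[(b)] All insurers are MMV insurers and, with $e=\sum_ie_i$,
\[
\sup_he(h)-\E e+\frac14\sum_i\theta_i\Var(e_i)<\sum_i\frac1{\theta_i}.
\]
\end{enumerate}
\end{assumption}

Here are two classes of examples for Assumptions~\ref{A1} and~\ref{A2}(a). In both, the parameters of the MMV insurers are arbitrary.
\begin{enumerate}
\item There is at least one $i\notin I$, and each such insurer has $U_i=\mathsf u_i(x+e_i(h))$. Here $e_i$ is as above, and $\mathsf u_i$ is $C^1$, concave, strictly increasing and at most exponentially large at $-\infty$. Normalizing $\mathsf u_i'(0)=1$, we have $U_i(h,x)\leq x+C(1+k_h)$ for every $i$, including $i\in I$. This gives the upper bound.
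\item The only participant outside $I$ has the utility $(1+\eta_r)^{k_h}x$. She is an outside reinsurer who accepts any risk at the loading $\eta_r$. The upper bound holds since $\sup_x\{U_i(h,x)-zx\}=(z^2-2z)/(2\theta_i)+ze_i(h)$ for $i\in I$ and $z\geq0$.
\end{enumerate}

\subsection{The equilibrium problem}

\begin{definition}\label{eq}
An equilibrium consists of a premium $p$ and strategies $q^1,\dots,q^n$ such that $\sum_iq^i=1$ and, for every $i$,
\[
J_i\big(G^i_T(q^i)\big)=\sup_qJ_i\big(G^i_T(q)\big)\in\R .
\]
\end{definition}

\section{Equilibrium candidate: a heuristic derivation}\label{heur}

This section only motivates the construction. Put $X^i=x_i+G^i(q^i)$, where $x_i=0$ for $i\notin I$ and $x_i$ is the maximizer in \eqref{MMV} for $i\in I$. Let $M^i_t=\E[U_i'(X^i_T)\mid\mathcal F_t]$. Let $\tilde m_i(t,u,y)$ be the value that $M^i$ would take after a claim $(t,u,y)$, and set $B^i_t(u)=\int g\,\tilde m_i\dd\nu$. The first-order conditions are
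\begin{equation}\label{foc}
p_tM^i_{t-}\leq B^i_t,\qquad q^i_t\,\big(B^i_t-p_tM^i_{t-}\big)=0,
\end{equation}
together with $M^i_0=1$ for $i\in I$. Thus each policy goes to the insurers who ask least for carrying it. Between claims,
\begin{equation}\label{ode}
\dot X^i=\lambda\int(q^i-a_i)p\dd\mu,\qquad \dot M^i=\lambda\Big(M^i-\iint\tilde m_i\dd\nu\dd\mu\Big).
\end{equation}
This is a two-point boundary value problem. Its data $\tilde m$ solve problems of the same kind, started after one more claim from the wealth $X-(q-a)g$.

There are three obstacles. First, \eqref{foc} may have a nonconvex set of market clearing solutions, so \eqref{ode} is a differential inclusion that need not be solvable. Integration against an atomless $\mu$ restores convexity. Second, the set of possible $\tilde m$ is not convex either, and atoms of $\nu$ prevent us from averaging this away. We shall use instead that it is the image of a set of fixed points. Third, marginal utilities are unbounded and may vanish, and the number of claims is unbounded. To get estimates, we carry along a second backward variable that plays the role of the continuation utility.

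\section{Solutions to the equilibrium system and the equilibrium problem}\label{sol}

Throughout this section $\mu$ is atomless and Assumptions~\ref{A1} and~\ref{A2} hold. We call a correspondence Borel if its graph is Borel. Its integral is the set of integrals of its Borel selections. We use the Kakutani--Fan--Glicksberg fixed point theorem and the following known results.

\begin{lemma}\label{tools}
Let $S$ and $S'$ be standard Borel spaces and let $\rho$ be a finite measure on $S$.
\begin{enumerate}
\item[(i)] {\rm(\cite[Theorem 18.18]{Ke})} A Borel subset of the product of $S'$ and a Polish space, with compact sections, has a Borel projection on $S'$ and a Borel selection over this projection.
\item[(ii)] {\rm(\cite{Au,Ar})} If $A:S\rightrightarrows\R^d$ is Borel and bounded, with nonempty compact values, then $\int A\dd\rho$ is nonempty and compact, and it is convex when $\rho$ is atomless. If $f_j:S\to\R^d$ are Borel and uniformly bounded and $\int f_j\dd\rho\to z$, then $z=\int f\dd\rho$ for some $f$ such that $f(s)$ is a cluster point of $(f_j(s))_j$ for a.e.\ $s$.
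\item[(iii)] {\rm(\cite{Me})} Let $A:S'\times S\rightrightarrows\R^d$ be Borel with nonempty compact values, and let $A(s',\cdot)$ be bounded for each $s'$. Then $s'\mapsto\int A(s',\cdot)\dd\rho$ is Borel. Moreover, there is a Borel function $f(s',z,s)\in A(s',s)$ with $\int f(s',z,\cdot)\dd\rho=z$ for all $z\in\int A(s',\cdot)\dd\rho$.
\end{enumerate}
\end{lemma}

By (ii), integration of uniformly bounded compact-valued correspondences preserves closed graphs in a parameter and commutes with decreasing intersections.

\subsection{Continuation sets and a priori estimates}

For $i\in I$ put $\bar x_i=-\E e_i+\theta_i\Var(e_i)/4$. We fix $s_0>\sum_{i\in I}\bar x_i$ such that, with $D=\{x\in\R^n:\Sigma x\leq s_0\}$,
\begin{equation}\label{delta}
\delta(h):=\inf_{x\in D}\sum_iU_i'(h,x_i)>0\quad\text{for all }h .
\end{equation}
In case (a) any $s_0$ will do. Indeed, suppose that $U_1(h,\cdot)$ is strictly increasing, and choose $c_j$ with $U_j'(h,c_j)>0$ for $j\neq1$. Every $x\in D$ has either $x_j\leq c_j$ for some $j\ne1$, or $x_1\leq s_0-\sum_{j\neq1}c_j$. In case (b) we can take $s_0<\sum_i1/\theta_i-\sup e$, and then $\sum_iU_i'(h,x_i)/\theta_i\geq\sum_i1/\theta_i-s_0-\sup e>0$ on $D$.

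Define
\[
\varphi_t(k,\xi)=C\exp\big\{C(k+|\xi|)+\lambda(e^C-1)(T-t)\big\},
\]
so that $\partial_t\varphi_t(k,\xi)=\lambda\big(\varphi_t(k,\xi)-\varphi_t(k+1,\xi)\big)$. Let $K(t,k,x)$ be the set of all $z=(m,v)\in\R^n_+\times\R^n$ such that
\begin{equation}\label{K}
v_i+m_i(\xi-x_i)\geq-\varphi_t(k,\xi)\ \text{ for all $i$ and all $\xi\in\R$},\qquad \Sigma v\leq\varphi_t(k,\Sigma x).
\end{equation}
This set is convex, contains $0$, and has a closed graph in $(t,x)$. Taking $\xi=x_i$ bounds $v$, and then $\xi=x_i-1$ bounds $m$. So for fixed $k$ the sets $K(t,k,x)$ are compact, and uniformly bounded for $t\in[0,T]$ and $x$ in a bounded set. By concavity and Assumption~\ref{A1},
\begin{equation}\label{Psi}
\Psi(h,x):=\big((U_i'(h,x_i))_i,\,(U_i(h,x_i))_i\big)\in K(T,k_h,x).
\end{equation}

\begin{definition}\label{reg}
A correspondence $\Gamma:\HH\times D\rightrightarrows\R^{2n}$ is \emph{regular} if it is Borel, $\emptyset\neq\Gamma(h,x)\subset K(t_h,k_h,x)$, and each $\Gamma(h,\cdot)$ has a closed graph.

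It is \emph{representable} if, for every $h$ and every nonempty compact $\cX\subset D$, there are a nonempty compact convex subset $\cK$ of a Banach space, a correspondence $\Phi:\cX\times\cK\rightrightarrows\cK$ with closed graph and nonempty convex values, and a continuous map $\pi:\cK\to\R^{2n}$, such that
\[
\kappa\in\Phi(x,\kappa)\quad\Longrightarrow\quad\pi(\kappa)\in\Gamma(h,x).
\]
\end{definition}

Let $\Gamma$ be regular. Fix $h$, $t\in(t_h,T]$, $u\in\UU$, $x\in D$ and $m\in\R^n_+\setminus\{0\}$. A \emph{spot equilibrium} consists of $q\in\Delta$, $p\geq0$ and a Borel selection
\begin{equation}\label{spot1}
w(y)=(\tilde m(y),\tilde v(y))\in\Gamma\big(h\oplus(t,u,y),\ x-(q-a)g(y)\big),\qquad y\in\YY,
\end{equation}
such that $B=\int g\,\tilde m\dd\nu$ satisfies
\begin{equation}\label{spot2}
pm_i\leq B_i,\qquad q_i(B_i-pm_i)=0,\qquad i=1,\dots,n .
\end{equation}
The second argument in \eqref{spot1} lies in $D$ because $\Sigma(q-a)=0$. The \emph{outcome} of the spot equilibrium is $(b,\bar w)$, where $b=(q-a)p$ and $\bar w=(\bar m,\bar v)=\int w\dd\nu$. Summing the inequalities in \eqref{spot2} gives
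\begin{equation}\label{pbound}
p\,|m|\leq\bar g\,|\bar m| .
\end{equation}
Let $F(h,t,u,x,m)$ be the set of outcomes, and put
\[
\bar F(h,t,x,m)=\int F(h,t,u,x,m)\,\mu(\mathrm du).
\]

\begin{lemma}\label{spot}
Let $\Gamma$ be regular and representable. Then $F$ and $\bar F$ are Borel, have nonempty compact values, and have closed graphs in $(x,m)$. For fixed $h$ they are bounded, uniformly in $(t,u)$, when $x$ and $1/|m|$ are bounded. The values of $\bar F$ are convex.
\end{lemma}

\begin{proof}
Let $A(h,t,u,x,q)$ be the set of pairs $(B,\bar w)$ given by selections \eqref{spot1}. By Lemma~\ref{tools} it is Borel and has a closed graph in $(x,q)$. It is bounded in terms of the sets $K(t,k_h+1,\cdot)$. In view of \eqref{pbound}, the sets
\begin{equation}\label{Q}
Q(h,t,u,x,m)=\big\{(q,p,B,\bar w):\ q\in\Delta,\ p\geq0,\ (B,\bar w)\in A(h,t,u,x,q),\ \eqref{spot2}\text{ holds}\big\}
\end{equation}
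are compact, obey the stated bounds, and form a Borel correspondence with closed graph in $(x,m)$. Their images $F$ have the same properties, by Lemma~\ref{tools}(i). Once $F\neq\emptyset$ is known, Lemma~\ref{tools}(ii) and (iii) give all the assertions on $\bar F$.

To prove $F\neq\emptyset$, write $\nu=\nu_c+\sum_j\nu_j\delta_{y_j}$ with $\nu_c$ atomless. Let $\cX=\{x-(q-a)r:q\in\Delta,\ 0\leq r\leq\bar g\}$, and let $L$ bound the sets $K(t,k_h+1,x')$ for $x'\in\cX$. Let $(\cK_j,\Phi_j,\pi_j)$ represent $\Gamma(h\oplus(t,u,y_j),\cdot)$ on $\cX$. Denote by $\hat\pi_j$ the first $n$ coordinates of $\pi_j$, truncated to $[0,L]^n$. Let $A_c(q)\subset[0,\bar gL]^n$ be the set of integrals $\int g\,\tilde m\dd\nu_c$ over selections \eqref{spot1}. It is nonempty and convex, and has a closed graph in $q$.

Let $\Delta_m$ be the face of $\Delta$ supported on $\{i:m_i>0\}$. To a point $(q,\beta,(\kappa_j))$ of the compact convex set $\Delta_m\times[0,\bar gL]^n\times\prod_j\cK_j$ associate
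\[
B=\beta+\sum_j\nu_j\,g(y_j)\,\hat\pi_j(\kappa_j).
\]
The series converges uniformly, so $B$ is continuous in the product topology. Send this point to the set of all $(q',\beta',(\kappa_j'))$ with
\[
q'\in\operatorname*{argmin}_{r\in\Delta_m}\sum_{i:\,m_i>0}r_i\frac{B_i}{m_i},\qquad
\beta'\in A_c(q),\qquad\kappa_j'\in\Phi_j\big(x-(q-a)g(y_j),\kappa_j\big).
\]
This correspondence has a closed graph and nonempty convex values, hence a fixed point. At a fixed point each $\pi_j(\kappa_j)$ belongs to the set in \eqref{spot1} for $y=y_j$, so the truncation is inactive. Put $w(y_j)=\pi_j(\kappa_j)$, and off the atoms let $w$ be a selection that realizes $\beta$. With $p=\min_{i:\,m_i>0}B_i/m_i$, \eqref{spot2} holds.
\end{proof}

An \emph{arc from $(h,x)$} is a Lipschitz path $(x(t),z(t))$, $t\in[t_h,T]$, with $z=(m,v)$, $x(t)\in D$ and $m(t)\in\R^n_+\setminus\{0\}$, that solves
\begin{equation}\label{arc}
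\begin{cases}
\big(\dot x/\lambda,\ z-\dot z/\lambda\big)\in\bar F(h,t,x(t),m(t))\quad\text{for a.e. }t,\\
x(t_h)=x,\qquad z(T)=\Psi(h,x(T)).
\end{cases}
\end{equation}
A \emph{damped arc} is defined in the same way, with $\{cf:c\in[0,1],\ f\in\bar F\}$ in place of $\bar F$. Let $\cB\Gamma(h,x)$ be the set of values $z(t_h)$ of arcs from $(h,x)$.

\begin{lemma}\label{apriori}
Let $\Gamma$ be regular. Every damped arc from $(h,x)$ satisfies, for all $t$ and $i$,
\begin{gather}
z(t)\in K(t,k_h,x(t)),\qquad |m(t)|\geq e^{-\lambda T}\delta(h),\label{inv}\\
|x_i(t)-x_i|\leq\bar g\Big(\lambda T+\log\frac{|m(t_h)|}{\delta(h)}\Big).\label{log}
\end{gather}
\end{lemma}

\begin{proof}
Write $k=k_h$, and consider a spot equilibrium at $(h,t,u,x,m)$. Integrating \eqref{K} for $w(y)$ gives
\[
\bar v_i+\bar m_i(\xi-x_i)+(q_i-a_i)B_i\geq-\varphi_t(k+1,\xi).
\]
By \eqref{spot2}, $m_ib_i-(q_i-a_i)B_i=a_i(B_i-pm_i)\geq0$. Using also \eqref{pbound}, we see that every outcome satisfies
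\begin{equation}\label{lin}
\begin{gathered}
\bar m\geq0,\qquad\Sigma b=0,\qquad|b_i|\,|m|\leq\bar g\,\Sigma\bar m,\qquad\Sigma\bar v\leq\varphi_t(k+1,\Sigma x),\\
\bar v_i+\bar m_i(\xi-x_i)+m_ib_i\geq-\varphi_t(k+1,\xi).
\end{gathered}
\end{equation}
For fixed $(t,x,m)$ these conditions define a closed convex set of points $(b,\bar m,\bar v)$ that contains $0$. Hence they hold a.e.\ for $(b,\bar w)=(\dot x/\lambda,z-\dot z/\lambda)$ along a damped arc. In particular $\Sigma x(t)$ is constant.

Let $\ell(t)=v_i(t)+m_i(t)(\xi-x_i(t))+\varphi_t(k,\xi)$. Then
\[
\dot\ell=\lambda\ell-\lambda\big[\bar v_i+\bar m_i(\xi-x_i(t))+m_ib_i+\varphi_t(k+1,\xi)\big]\leq\lambda\ell .
\]
Since $\ell(T)\geq0$ by \eqref{Psi}, we get $\ell\geq0$. The same argument applies to $\ell(t)=\varphi_t(k,\Sigma x)-\Sigma v(t)$. This proves the first part of \eqref{inv}. The second part follows from $\frac{\mathrm d}{\mathrm dt}|m|=\lambda(|m|-|\bar m|)$ and $|m(T)|\geq\delta(h)$. The same identity gives
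\[
|\dot x_i|\leq\lambda\bar g\,\frac{|\bar m|}{|m|}=\bar g\Big(\lambda-\frac{\mathrm d}{\mathrm dt}\log|m|\Big),
\]
and integration over $[t_h,T]$ yields \eqref{log}.
\end{proof}

\begin{lemma}\label{step}
If $\Gamma$ is regular and representable, then so is $\cB\Gamma$. The arcs from $(h,x)$, extended as constants to $[0,t_h]$, form a Borel correspondence with nonempty compact values in $C([0,T];\R^{3n})$.
\end{lemma}

\begin{proof}
Fix $h$ and a nonempty compact $\cX\subset D$. By \eqref{inv} at time $t_h$, $|m(t_h)|$ is bounded over all damped arcs that start in $\cX$. By \eqref{log}, there is then $R$ such that $|x(t)-x|\leq R$ along all of them.

Let $\chi:\R^n\to[0,1]$ be continuous, with $\chi(\zeta)=1$ for $|\zeta|\leq R$ and $\chi(\zeta)=0$ for $|\zeta|\geq R+1$. By Lemma~\ref{spot}, the sets $\chi(\zeta)\bar F(h,t,x+\zeta,m)$ are bounded by a constant $L$ for $x\in\cX$, $\Sigma\zeta=0$ and $|m|\geq e^{-\lambda T}\delta(h)$. Choose $L'\geq L$ that bounds $\Psi(h,x+\zeta)$ for $x\in\cX$ and $|\zeta|\leq\lambda TL$. Let $\cK$ be the set of Lipschitz paths $(\zeta,z)$ on $[t_h,T]$ with
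\[
\zeta(t_h)=0,\quad\Sigma\zeta=0,\quad|\dot\zeta|\leq\lambda L,\quad|z|\leq L',\quad|\dot z|\leq2\lambda L',\quad m\geq0,\quad\Sigma m\geq e^{-\lambda T}\delta(h).
\]
It is nonempty, convex and compact in the uniform norm. Let $\Phi(x,\zeta,z)$ consist of the paths
\[
\zeta^*(t)=\lambda\int_{t_h}^tb(r)\dd r,\qquad
z^*(t)=e^{-\lambda(T-t)}\Psi(h,x+\zeta(T))+\lambda\int_t^Te^{-\lambda(r-t)}\bar w(r)\dd r,
\]
where $(b,\bar w)$ is a measurable selection of $r\mapsto\chi(\zeta(r))\bar F(h,r,x+\zeta(r),m(r))$. This is a nonempty convex subset of $\cK$. The graph of $\Phi$ is closed. Indeed, along a convergent sequence in the graph the selections have a weak limit point in $L^2$. By Mazur's lemma this limit is again a selection, because $\chi\bar F$ is bounded and has convex values and a closed graph.

If $(\zeta,z)\in\Phi(x,\zeta,z)$, then $(x+\zeta,z)$ is a damped arc. Hence $|\zeta|\leq R$, so $\chi(\zeta)=1$ and $(x+\zeta,z)$ is an arc. Conversely, by Lemma~\ref{apriori}, every arc from $(h,x)$ arises from such a fixed point. Thus $\pi(\zeta,z)=z(t_h)$ gives the required representation. Fixed points exist, and the set of triples $(x,\zeta,z)$ with $x\in\cX$ and $(\zeta,z)\in\Phi(x,\zeta,z)$ is compact. So $\cB\Gamma(h,\cdot)$ has nonempty values and a closed graph. Its values lie in $K(t_h,k_h,\cdot)$ by \eqref{inv}.

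Finally, the Lipschitz paths form a Borel set, and their derivatives have a version that is jointly Borel in time and path. By Fubini's theorem, \eqref{arc} defines a Borel set of triples $(h,x,\text{path})$. Its sections are compact, so $\cB\Gamma$ is Borel by Lemma~\ref{tools}(i).
\end{proof}

\subsection{Construction of the processes}

The correspondence $\Gamma_0(h,x)=K(t_h,k_h,x)$ is regular, and it is representable with $\cK=\{0\}$ and $\pi=0$. Put $\Gamma_{l+1}=\cB\Gamma_l$. By Lemma~\ref{step} all $\Gamma_l$ are regular and representable. Since $\Gamma_1\subset\Gamma_0$ and $\cB$ preserves inclusion, the sequence decreases. Hence $\Gamma_\infty=\bigcap_l\Gamma_l$ is regular.

\begin{lemma}\label{process}
Let $x\in D$ and $(m,v)\in\Gamma_\infty(\emptyset,x)$. There are a premium $p$ and strategies $q^i$ with $\sum_iq^i=1$ that have the following properties. Put $X^i=x_i+G^i(q^i)$ and $M^i_T=U_i'(X^i_T)$. Then $\E M^i_T=m_i$ and $U_i(X^i_T)$ is integrable. For every strategy $q$, $M^i_TG^i_T(q)$ is integrable and
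\begin{equation}\label{opt}
\E[M^i_TG^i_T(q)]\leq\E[M^i_TG^i_T(q^i)].
\end{equation}
In particular the right side is nonnegative. On $\{N_T=0\}$,
\begin{equation}\label{noclaim}
|X^i_T-x_i|\leq\bar g\big(\lambda T+\log(|m|/\delta(\emptyset))\big).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Claim 1.} Every $z\in\Gamma_\infty(h,x)$ is the initial value of an arc for $\Gamma_\infty$.

We index by $l\leq\infty$ the objects built from $\Gamma_l$. Lemma~\ref{tools}(ii) gives $A_\infty=\bigcap_lA_l$, and hence $Q_\infty=\bigcap_lQ_l$. By compactness $F_\infty=\bigcap_lF_l\neq\emptyset$. By Lemma~\ref{tools}(ii) again, $\bar F_\infty=\bigcap_l\bar F_l$. So the arcs for $\Gamma_\infty$ are exactly the paths that are arcs for every $\Gamma_l$. Since $z\in\cB\Gamma_l(h,x)$, the arcs for $\Gamma_l$ with initial value $(x,z)$ form a nonempty compact set. These sets decrease in $l$, and the claim follows. All the limiting correspondences are Borel and compact-valued.
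\medskip

\noindent\textbf{Claim 2.} There are $p$, $q^i$ and an adapted c\`adl\`ag process $Z=(M,V)$ with $Z_0=(m,v)$ such that \eqref{foc} holds, $Z$ is a local martingale, and
\begin{equation}\label{ZK}
Z_t\in K(t,N_t,X_t),\qquad Z_T=\Psi(H_T,X_T).
\end{equation}

By Lemma~\ref{tools}(i), choose the arc in Claim~1 as a Borel function of $(h,x,z)$. Take a Borel version of $(\dot x/\lambda,z-\dot z/\lambda)$. On the null set of times where it is not in $\bar F_\infty$, replace it by a Borel selection of $\bar F_\infty$. Lemma~\ref{tools}(iii) writes it as the $\mu$-integral of outcomes. Lemma~\ref{tools}(i) lifts each outcome to a point of $Q_\infty$, and Lemma~\ref{tools}(iii) then provides a selection \eqref{spot1} with the prescribed $(B,\bar w)$. We obtain spot equilibria $(q,p,w)$ that are jointly Borel in $(h,x,z,t,u,y)$.

Start at $(\emptyset,x,(m,v))$. Let $(X,Z)$ follow the chosen arc, with these $p$ and $q$, until the next claim $(t,u,y)$. At that time set $X_t=X_{t-}-(q-a)g$ and $Z_t=w(y)$. Then $Z_t\in\Gamma_\infty(H_t,X_t)$, and we restart from $(H_t,X_t,Z_t)$. There are finitely many claims, so this defines the processes on $[0,T]$. The fields $p,q,w$ are predictable, $X^i=x_i+G^i(q^i)$, and
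\[
\mathrm dZ_t=\iint(w_t(u,y)-Z_{t-})\,\tilde\gamma(\mathrm dt,\mathrm du,\mathrm dy).
\]
From one claim up to and including the next, $X,Z,p,w$ are bounded by a finite quantity that is known at the earlier claim. So they are locally bounded, $p$ is a premium, and $Z$ is a local martingale. Lemma~\ref{apriori} gives \eqref{ZK} and \eqref{noclaim}.
\medskip

\noindent\textbf{Claim 3.} $M^i$ is a martingale and $\E[N_TM^i_T]<\infty$.

By the product rule and \eqref{foc}, the drift of $M^iX^i$ is
\[
\lambda\int(q^i-a_i)(pM^i_--B^i)\dd\mu=\lambda\int a_i(B^i-pM^i_-)\dd\mu\geq0 .
\]
The process $\varphi_t(N_t,0)$ is a martingale. So $S_t=V^i_t-M^i_tX^i_t+\varphi_t(N_t,0)$ is a local supermartingale. It is nonnegative, by \eqref{ZK} and \eqref{K} with $\xi=0$. Hence $\E S_\tau\leq S_0$ for all stopping times $\tau\leq T$. Taking $\xi=-r$ in \eqref{K} gives, pathwise,
\begin{equation}\label{UI}
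rM^i_\tau\leq S_\tau+\varphi_0(N_T,r)\qquad\text{for all }r\geq0 .
\end{equation}
Thus $\E[M^i_\tau1_O]\leq S_0/r+\E[\varphi_0(N_T,r)1_O]/r$ for every event $O$ and every $r>0$. The family $(M^i_\tau)_\tau$ is therefore uniformly integrable, and $M^i$ is a martingale. The choice $\tau=T$, $r=N_T$ in \eqref{UI} gives the second assertion, since $N_T$ has all exponential moments.
\medskip

We can now conclude. For any strategy $q$, Claim~3, optional projection and \eqref{foc} give
\[
\E\Big[M^i_T\,\lambda\!\iint qp\dd\mu\dd t\Big]=\lambda\E\!\iint qpM^i_-\dd\mu\dd t
\leq\lambda\E\!\iint qB^i\dd\mu\dd t=\E\Big[M^i_T\!\int qg\dd\gamma\Big]<\infty .
\]
This applies to $a_i$ as well. So $M^i_TG^i_T(q)$ is integrable, with expectation $\lambda\E\iint(q-a_i)(pM^i_--B^i)\dd\mu\dd t$. By \eqref{foc} this is largest at $q=q^i$, which proves \eqref{opt}. By concavity, $U_i(X^i_T)\geq U_i(x_i)+M^i_TG^i_T(q^i)$, an integrable lower bound for each $i$. Since $\Sigma X_T=\Sigma x$, Assumption~\ref{A1} gives an integrable upper bound for $\sum_iU_i(X^i_T)$. So each term is integrable.
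\end{proof}

\subsection{The existence theorem}

\begin{theorem}\label{main}
Suppose that $\mu$ is atomless and that Assumptions~\ref{A1} and~\ref{A2} hold. Then the market of Section~\ref{fm} has an equilibrium whose premium and strategies are $\mathbb F$-predictable.
\end{theorem}

\begin{proof}
\textbf{Claim 1.} It suffices to find $x\in D$ and $(m,v)\in\Gamma_\infty(\emptyset,x)$ with $x_i=0$ for $i\notin I$ and $m_i=1$ for $i\in I$.

Take $p$ and $q^i$ from Lemma~\ref{process}. For any strategy $q$ and any $\xi\in\R$, concavity and \eqref{opt} give
\begin{equation}\label{ver}
\E U_i\big(\xi+G^i_T(q)\big)\leq\E U_i(X^i_T)+m_i(\xi-x_i).
\end{equation}
For $i\notin I$, the case $\xi=0$ says that $q^i$ is optimal. For $i\in I$, \eqref{ver} says that $(x_i,q^i)$ maximizes $\E U_i(\xi+G^i_T(q))-\xi$, so $q^i$ is optimal by \eqref{MMV}. The values are finite. This proves the claim, and also the theorem when $I=\emptyset$.

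From now on let $I\neq\emptyset$. For $R>\max_{i\in I}|\bar x_i|$, consider the nonempty compact convex set
\[
\cX=\{x\in D:\ x_i=0\text{ for }i\notin I,\ x_i\geq-R\text{ for }i\in I\}.
\]

\noindent\textbf{Claim 2.} There are $x\in\cX$ and $(m,v)\in\Gamma_\infty(\emptyset,x)$ such that
\begin{equation}\label{VI}
x\in\operatorname*{argmax}_{x'\in\cX}\sum_{i\in I}(m_i-1)x_i' .
\end{equation}

Let $(\cK,\Phi,\pi)$ represent $\Gamma_l(\emptyset,\cdot)$ on $\cX$. Send $(x,\kappa)\in\cX\times\cK$ to the product of the set of maximizers in \eqref{VI}, computed with $(m,v)=\pi(\kappa)$, and the set $\Phi(x,\kappa)$. A fixed point gives $x^l\in\cX$ and $z^l\in\Gamma_l(\emptyset,x^l)$ that satisfy \eqref{VI}. The sequence $(x^l,z^l)$ is bounded. Any limit point satisfies \eqref{VI} and lies in the closed graph of every $\Gamma_j(\emptyset,\cdot)$.
\medskip

We apply Lemma~\ref{process} to the point found in Claim~2.
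\medskip

\noindent\textbf{Claim 3.} For $i\in I$ we have $x_i\leq\bar x_i$ and $m_i\leq1$, and $m_i=1$ if $x_i>-R$.

If $x_i>-R$, then $x_i$ can be decreased within $\cX$, so $m_i\geq1$ by \eqref{VI}. Since $U_i(X^i_T)$ is integrable, $\Lambda=M^i_T/m_i$ is a probability density in $L^2$. We have
\[
(M^i_T)^2=M^i_T\big(1-\theta_i(x_i+e_i+G^i_T(q^i))\big)\quad\text{and}\quad\E[M^i_TG^i_T(q^i)]\geq0 .
\]
Taking expectations and dividing by $m_i$, we get
\[
\theta_ix_i\leq1-m_i\E\Lambda^2-\theta_i\E[\Lambda e_i]\leq-\Var(\Lambda)-\theta_i\operatorname{Cov}(\Lambda,e_i)-\theta_i\E e_i\leq\theta_i\bar x_i .
\]
If $x_i=-R$, then $x_i\leq\bar x_i$ holds trivially. Hence $\Sigma x<s_0$. So every $x_i$ with $i\in I$ can be increased within $\cX$, and \eqref{VI} gives $m_i\leq1$.
\medskip

\noindent\textbf{Claim 4.} If $R$ is large, then $x_i>-R$ for all $i\in I$.

Inequality \eqref{ver} holds for any point of the graph of $\Gamma_\infty(\emptyset,\cdot)$. With $q=a_j$ and $\xi=x_j-1$ it gives $m_j\leq\E U_j(X^j_T)-\E U_j(x_j-1)$. By monotonicity and Assumption~\ref{A1}, $\sum_jU_j(X^j_T)\leq Ce^{C(N_T+|s_0|)}$. Moreover, $x_j=0$ for $j\notin I$, while for $j\in I$ we have $|x_j|\leq R$ and $U_j$ grows quadratically. Therefore $|m|\leq c(1+R)^2$, with $c$ independent of $R$.

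Suppose that $x_i=-R$. By \eqref{noclaim}, $X^i_T\leq-R+O(\log R)$ on $\{N_T=0\}$. Hence
\[
1\geq m_i\geq\E[M^i_T;\,N_T=0]\geq e^{-\lambda T}\theta_i\big(R-O(\log R)\big),
\]
which fails for large $R$. Claims 1, 3 and 4 prove the theorem.
\end{proof}

\begin{remark}\rm
A closed market of MMV insurers does need a condition such as Assumption~\ref{A2}(b). Take $n=1$, $g=1$, $e_1=-N_T$ and $\theta_1\lambda T\geq1$. In an equilibrium $q^1=1$ would be optimal. The $L^2$-gradient of $J_1$ at $0$ is $M_T=(c+\theta_1N_T)^+$, where $\E M_T=1$ forces $c\leq0$. Bounded perturbations of $q^1$ on the sets $\{p\leq l\}$ give $pM_-=B$. Before the first claim $M_t$ is a deterministic function $m(t)$, with $m(t)>0$ for $t<T$ and $m(T)=0$. By \eqref{ode}, $\lambda\int_0^t\!\int p\dd\mu\dd s=\lambda t-\log m(t)\to\infty$ as $t\uparrow T$ on $\{N_T=0\}$. So $p$ is not a premium.
\end{remark}

\section{Link to the classical single-treaty model}\label{single}

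In~\cite{SX}, one retention level applies to a whole book. This corresponds to an atom of $\mu$. We now show that Theorem~\ref{main} does not extend to this case.

\begin{theorem}\label{counter}
Suppose that $\mu$ has an atom. Then there are $\lambda$, $T$, a finite space $(\YY,\nu)$, coefficients $g$ and $a$, and six expected utility insurers with state-dependent Lipschitz utilities satisfying Assumptions~\ref{A1} and~\ref{A2}(a), for which no equilibrium exists. This remains true if premiums and strategies are predictable for any larger filtration $(\cG_t)$ that satisfies the usual conditions and in which $\gamma$ is a Poisson random measure.
\end{theorem}

The mechanism is as follows. In a first period, insurer 5 may earn a premium income $Z\geq0$. In a second period, insurers 1--4 trade. If $Z=0$ they share the risk equally. If $Z>0$, however small, one of them is out of the market at almost every instant. This makes the marginal utility of insurer 5 drop by a fixed amount. As a result, she takes business in the first period exactly when $Z=0$, which is contradictory. A third period serves only to transmit wealth effects between the insurers.

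\subsection{The economy}

Let $u_0$ be the atom. Put $T=3$ and $\lambda=\eps/\mu(\{u_0\})$, where $\eps>0$ is a sufficiently small absolute constant, and let $\alpha=1-e^{-\eps}$. Let $\nu$ be uniform on the eleven points
\[
\YY=\{\text{news}\}\cup\big(\{0,1,2,3,4\}\times\{+,-\}\big).
\]
We call a point of $\gamma$ with $u=u_0$ an \emph{event}. Let $\sigma$ be the time of the first event and $\sigma'$ the time of the first event in $(2,3]$, both being $\infty$ if there is none. If $1<\sigma\leq2$ and the mark at $\sigma$ is $(j,\pm)$, we say that the \emph{pool} $S=\{1,\dots,5\}\setminus\{j\}$ is formed, with sign $\pm$.

We set $g=0$, with any fixed $a$, except for $u=u_0$ in the following cases.
\begin{itemize}
\item For $t\leq\sigma\wedge1$: $g=1$ and $a=(0,0,0,0,0,1)$.
\item For $1<t\leq\sigma\wedge2$: $g=1_{\{y\neq\text{news}\}}$ and $a=(\frac14,\frac14,\frac14,\frac14,0,0)$.
\item For $2<t\leq\sigma'\wedge3$, if a pool $S$ was formed: $g=20$ and $a$ is uniform on $S$.
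\end{itemize}

Let $d_k(t)$ be the $k$th binary digit of $t$ after the point, and put
\[
\varrho(t)=\sum_{k\geq1}2^{-k}d_{3k}(t)\in[0,1],\qquad\varrho_1=\varrho_2=\varrho,\qquad\varrho_3=\varrho_4=0 .
\]
For $i\leq4$, let $i'$ be the partner of $i$ in the pairs $\{1,2\}$ and $\{3,4\}$. When a pool is formed, we define weights $\beta_i$ according to the mark:
\[
\begin{array}{c|cccc}
\text{mark}&(0,+)&(0,-)&(j,+),\ j\geq1&(j,-),\ j\geq1\\\hline
i\leq4&1+\varrho_i(\sigma)&2-\varrho_i(\sigma)&1+1_{\{j=i'\}}&1+1_{\{j=i'\}}\\
i=5&2&3&2&3\\
i=6&2&2&2&2
\end{array}
\]
Write $[r]=(r\vee0)\wedge2$ and
\[
\psi_\pm(s)=\frac{-2s\pm|s|}8,\qquad f(x)=\big[1+\psi_\pm(x\cdot\#S)\big].
\]
The function $f$ is nonincreasing and vanishes on $[2,\infty)$. Define $m^*=1+15\alpha/11$, and define $c=1+O(\eps)$ by
\begin{equation}\label{c}
(1-\alpha)c+\frac{\alpha(21+40\alpha)}{11}=m^*-\frac{\alpha^2}{1408}.
\end{equation}
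The utilities are given by $U_i(h,0)=0$ and $U_i'(h,x)=e^{-(x-22)^+}\phi_i(h,x)$, with $\phi$ as follows.
\begin{itemize}
\item If $\sigma\leq1$, then $\phi=(3,3,3,3,1,1)$.
\item If $\sigma>2$, then $\phi=(1,1,1,1,1,c)$.
\item If $1<\sigma\leq2$ and the mark is news, then $\phi_i=[1-x]$ for $i\leq4$, and $\phi_5=\phi_6=1$.
\item If a pool is formed and $\sigma'=\infty$, then $\phi_i=\beta_i$.
\item If a pool $S$ is formed and $\sigma'\leq3$, then $\phi_i=\beta_if(x)$ for $i\in S$, and $\phi_i=3\beta_i$ for $i\notin S$.
\end{itemize}
These utilities are concave, $C^1$ and uniformly bounded above. We have $0\leq U_i'\leq6$, $U_i'\geq1/2$ on $(-\infty,0]$, and $U_6'>0$. So Assumptions~\ref{A1} and~\ref{A2}(a) hold.

\subsection{Proof of Theorem~\ref{counter}}

Suppose that $(p,q^1,\dots,q^6)$ is an equilibrium in the filtration $(\cG_t)$. Put $X^i=G^i(q^i)$ and $M^i_t=\E[U_i'(X^i_3)\mid\cG_t]$. By the Radon--Nikodym theorem there is a predictable field $B^i_t(u)\in[0,120]$ such that
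\[
\E\int\vartheta\,g\,M^i\dd\gamma=\lambda\E\iint\vartheta B^i\dd\mu\dd t
\]
for all bounded predictable $\vartheta_t(u)$. Where the value of $M^i$ after a claim is a known predictable function $\tilde m_i$ of the mark, $B^i=\int g\,\tilde m_i\dd\nu$ as before.

Let $\vartheta$ be bounded and predictable, vanish on $\{p>l\}$ for some $l$, and satisfy $q^i+\vartheta\geq0$. Since $U_i$ is Lipschitz, we may differentiate the objective in the direction $\vartheta$. This gives $\E\iint\vartheta(pM^i_--B^i)\dd\mu\dd t\leq0$. So \eqref{foc} holds almost everywhere. Below, statements about $p$, $q$ and $B$ are meant $\mathrm dt\otimes\mathrm d\PP$-a.e.\ at $u=u_0$. Being predictable, they then also hold a.s.\ at event times.

Since $\Sigma X_3=0$, some $X^i_3$ is nonpositive, and hence $|M|\geq1/2$. By \eqref{foc}, $p\leq1440$, and $p=0$ wherever $g$ vanishes for all marks. So all premium payments are $O(\eps)$. In particular $|X^i|\leq22$, and the factor $e^{-(x-22)^+}$ plays no role. Also $X^i=O(\eps)$ before $\sigma$, and $M^i_{t-}=1+O(\eps)$ for $t\leq\sigma\wedge2$.
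\medskip

\noindent\textbf{Claim 1.} If a pool $S$ is formed and $s=\sum_{i\in S}X^i_\sigma$, then
\begin{equation}\label{pool}
M^i_\sigma=\beta_i\big(1+\alpha\psi_\pm(s)\big)\quad(i\in S),\qquad M^i_\sigma=\beta_i(1+2\alpha)\quad(i\notin S).
\end{equation}

Note that $|s|\leq2$, so $f(s/\#S)=1+\psi_\pm(s)>0$. Wealth is constant on $[\sigma,2]$ and after $\sigma'$. For $2<t\leq\sigma'\wedge3$ we have $|X^i_{t-}|\leq2$, $M^i_{t-}=\beta_i+O(\eps)$ and
\[
B^i=20\beta_if\big(X^i_{t-}-20(q^i-a_i)\big)\quad(i\in S),\qquad B^i=60\beta_i\quad(i\notin S).
\]
Hence $p\leq40+O(\eps)$, and $q^i=0=a_i$ for $i\notin S$. So the total wealth of the pool stays equal to $s$, also after a claim.

A member with $q^i=0$ would have wealth at least $-2+20/5=2$ after a claim, so she would have $B^i=0$. If there were such a member, then $p=0$, and by \eqref{foc} all members would have $B^i=0$. This is impossible, since after a claim some member has wealth at most $s/\#S$. Thus all members have $q^i>0$, and so $B^i=pM^i_-$ for $i\in S$.

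Fix $i,j\in S$ and put $W=M^i/\beta_i-M^j/\beta_j$, a bounded martingale after time $2$. If $\sigma'=\infty$, then $W_3=0$. Otherwise $M^i_{\sigma'}=B^i_{\sigma'}/20$, so $W_{\sigma'}=p_{\sigma'}W_{\sigma'-}/20$. Let $d$ be the essential supremum of $|W_t|$ over $2\leq t<\sigma'$, $t\leq3$. Then $d\leq72\alpha d$, so $d=0$. Hence, on $\{\sigma'\leq3\}$, the value $f(X^i_3)$ is the same for all $i\in S$. As $f$ is monotone, this value is $f(s/\#S)$. Since $\PP(\sigma'\leq3\mid\cG_\sigma)=\alpha$, \eqref{pool} follows.
\medskip

We now compute $B$ in the first two periods. For $t\leq\sigma\wedge1$ we have $B=(3,3,3,3,1,1)$. So $p>0$ and $q^i=0$ for $i\leq4$. The process $X^5_t=\eps\int_0^tq^5p\dd s$ is nondecreasing before $\sigma\wedge1$. On $\{\sigma>1\}$ put $Z=X^5_1\geq0$, and note that $X^i_1=0$ for $i\leq4$.

For $1<t\leq\sigma\wedge2$, \eqref{pool} gives $11B=(13,13,13,13,25,20)+O(\eps)$. So $p>0$, $q^5=q^6=0$ and $X^5=Z$. Put $\xi_0=0$ and
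\[
\xi_i=X^i_{t-}-q^i_t+\tfrac14,\qquad i=1,\dots,4 .
\]
Then $\sum_i\xi_i=0$, and the pool formed at a mark $(j,\pm)$ has total wealth $Z-\xi_j$. We sum \eqref{pool} over the ten marks, using $(\psi_++\psi_-)(s)=-s/2$ and $(2\psi_++3\psi_-)(s)=-(10s+|s|)/8$. This gives
\begin{align}
11B^i&=13+4\alpha+\frac\alpha2(\xi_{i'}-\xi_i)+\frac\alpha8\big(2\varrho_i(t)-23\big)Z,\qquad i\leq4,\label{Bi}\\
11B^5&=25-\frac\alpha8\Big(51Z+\sum_{j=1}^4|Z-\xi_j|\Big),\qquad 11B^6=20+40\alpha .\notag
\end{align}
Put $\tau=\sigma\wedge2$. For $i=5,6$, the average of $M^i_\sigma$ over all eleven marks is $B^i+1/11$. On $\{\sigma>1\}$ we have $\E[\eps(\tau-1)\mid\cG_1]=\alpha$. Hence, by \eqref{c}, on this set
\begin{equation}\label{M56}
M^5_1=m^*-\frac\alpha{88}\,\E\Big[\int_1^\tau\eps\Big(51Z+\sum_{j=1}^4|Z-\xi_j|\Big)\mathrm dt\,\Big|\,\cG_1\Big],\qquad M^6_1=m^*-\frac{\alpha^2}{1408}.
\end{equation}

\noindent\textbf{Claim 2.} On $O=\{\sigma>1,\ Z=0\}$ we have $M^5_1>M^6_1$.

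By \eqref{foc}, for $i\leq4$,
\[
\E[1_OM^i_\tau X^i_\tau]=\eps\,\E\Big[1_O\int_1^\tau(q^i-\tfrac14)(pM^i_--B^i)\dd t\Big]\geq0 .
\]
On $\{\sigma>2\}$ we have $\sum_{i\leq4}M^i_\tau X^i_\tau=\sum_{i\leq4}X^i_\tau=0$. After news, $M^i_\sigma=1-X^i_\sigma$. Summing over $i\leq4$ and using \eqref{Bi}, we obtain
\begin{align*}
0&\leq\eps\,\E\Big[1_O\int_1^\tau\sum_{i\leq4}\Big(\xi_iB^i+\frac{X^i(1-X^i)}{11}\Big)\mathrm dt\Big]\\
&=-\frac\eps{11}\,\E\Big[1_O\int_1^\tau\Big(\frac\alpha2(\xi_1-\xi_2)^2+\frac\alpha2(\xi_3-\xi_4)^2+\sum_{i\leq4}(X^i)^2\Big)\mathrm dt\Big].
\end{align*}
So on $O$ we have $X^i=0$ on $[1,\tau)$ for $i\leq4$. Since $p>0$, this forces $q^i=1/4$ and $\xi_i=0$. By \eqref{M56}, $M^5_1=m^*>M^6_1$.
\medskip

\noindent\textbf{Claim 3.} On $\{\sigma>1,\ Z>0\}$ we have $M^5_1<M^6_1$.

If $q^1,\dots,q^4$ are all positive at a time $t\in(1,\tau)$, then \eqref{foc} and \eqref{Bi} give
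\begin{equation}\label{ratio}
\frac{M^1_t+M^2_t}{M^3_t+M^4_t}=\frac{B^1+B^2}{B^3+B^4}=1+\kappa\varrho(t),\qquad\kappa=\frac{2\alpha Z}{104+32\alpha-23\alpha Z}>0 .
\end{equation}
Fix $\kappa_0>0$. Let $\mathcal E$ be the set of $(\omega,t)$ such that $1<t<\tau$, $\kappa\geq\kappa_0$ and \eqref{ratio} holds. We show that $\mathcal E$ is null.

Let $\iota_k$ flip the $(3k)$th binary digit of $t\in(1,2)$. This map preserves Lebesgue measure, moves $t$ by $8^{-k}$ and changes $\varrho(t)$ by $2^{-k}$, outside a countable set. By orthogonality of martingale increments,
\[
\E\int_1^2(M^i_{\iota_kt}-M^i_t)^2\dd t\leq2\int_1^2\E\big[(M^i_{t+8^{-k}})^2-(M^i_t)^2\big]\dd t=O(8^{-k}).
\]
Since $M^i=1+O(\eps)$ before $\tau$, the left side of \eqref{ratio} is a Lipschitz function of $M_t$ there. So on $\mathcal E\cap\iota_k\mathcal E$, $|M_{\iota_kt}-M_t|$ is at least a constant multiple of $\kappa_02^{-k}$. The measure of $\mathcal E\cap\iota_k\mathcal E$ is therefore $O(\kappa_0^{-2}2^{-k})$. By continuity of translations in $L^1$, this measure tends to that of $\mathcal E$. So $\mathcal E$ is null.

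As $\kappa_0$ was arbitrary, on $\{\sigma>1,Z>0\}$ there is, for a.e.\ $t\in(1,\tau)$, some $j\leq4$ with $q^j_t=0$. For this $j$ we have $|Z-\xi_j|\geq\frac14-O(\eps)\geq\frac18$. By \eqref{M56}, $M^5_1\leq m^*-\alpha^2/704<M^6_1$.
\medskip

We can now finish the proof. The terminal values of $M^5$ and $M^6$ agree on $\{\sigma\leq1\}$. So for $t<\sigma\wedge1$,
\begin{equation}\label{last}
M^5_t-M^6_t=\E\big[(M^5_1-M^6_1)1_{\{\sigma>1\}}\,\big|\,\cG_t\big].
\end{equation}
Recall that $B^5=B^6=1$ and $p>0$ in this period. By \eqref{foc}, if one of the two insurers has a strictly smaller marginal utility, she retains nothing.

If $X^5_t>0$, then $Z>0$ on $\{\sigma>1\}$. By Claim~3 and \eqref{last}, we then have $M^5_t<M^6_t$, and so $q^5_t=0$. Thus, before $\sigma\wedge1$, the absolutely continuous function $X^5$ starts at $0$ and has derivative zero a.e.\ on $\{X^5>0\}$. It vanishes identically, and $Z=0$ a.s.\ on $\{\sigma>1\}$. But then Claim~2 and \eqref{last} give $M^5_t>M^6_t$ for $t<\sigma\wedge1$. Hence $q^6=0$ and $q^5=1$, so $Z=\eps\int_0^1p\dd t>0$ on $\{\sigma>1\}$. This is a contradiction. \ \rule{0.5em}{0.5em}
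\medskip

Theorems~\ref{main} and~\ref{counter} combine into the following dichotomy.

\begin{corollary}
Fix $(\UU,\mu)$. Every economy of Section~\ref{fm} on $(\UU,\mu)$ that satisfies Assumptions~\ref{A1} and~\ref{A2} has an equilibrium if and only if $\mu$ is atomless.
\end{corollary}

\begin{remark}\rm
Split the treaty of Theorem~\ref{counter} into a continuum of identical policies. By Theorem~\ref{main}, the new market has an equilibrium. It has none in which $p$ and all $q^i$ are independent of $u$, because that would be an equilibrium of the single-treaty market in the filtration that also records the policy labels. So market clearing can force identical policies to be treated differently.
\end{remark}

\section{Concluding remarks}\label{conc}

We made the price of proportional reinsurance endogenous in a Cram\'er--Lundberg market with bounded claims and claim-dependent random coefficients. Under growth and non-satiation conditions, MMV and expected utility insurers have an equilibrium whenever the portfolio of policies is atomless. With a single treaty existence can fail, and public randomization does not restore it.

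We do not claim uniqueness. The counterexample uses state-dependent utilities that are rough in the claim time, so it leaves open whether a single treaty suffices for MMV insurers with smooth data. The existence proof uses that information arrives only at the jumps of $\gamma$. Adding the Brownian stock market of~\cite{SX} would turn \eqref{arc} into a stochastic inclusion, to which our compactness argument does not apply.

\end{document}
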